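# Linear Programming with Preprocessing Is P-Complete to Approximate over 0/1 Polytopes with Compact Extended Formulations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kalai, Raz and Regev showed that Linear Programming stays hard for P when the polyhedron is fixed and only the objective function is given as input. One of their constructions uses exponentially large weights, and the other uses a polytope with fractional vertices. We ask whether both features can be removed. That is, we maximize a 0/1 objective function over a fixed polytope that has only 0/1 vertices and is the projection of a small linear program.

We first show that this problem is P-complete under log-space reductions, even for the base polytope of a matroid. This follows from a new construction of extended formulations: if $S\subseteq\{0,1\}^n$ is recognized by a Boolean circuit of size $s$ and meets every $\nu$-dimensional face of the cube, then its convex hull is the projection of a linear program of size $s^{O(1)}n^{O(\nu)}$. For constant $\nu$, such sets therefore have polynomial-size formulations if and only if they have polynomial-size circuits. This answers a question of Fiorini, Huynh and Weltge.

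We then consider approximation. For every constant, there is a fixed family of down-closed 0/1 polytopes with polynomial-size formulations over which approximating the optimum within that constant is P-complete under log-space reductions. Under polylog-space reductions, the factor grows to $2^{(\log N)^{1-\varepsilon}}$ for any fixed $\varepsilon>0$, where $N$ is the size of the formulation.

**Categories and Subject Descriptors:** G.1.6 [Optimization]: Linear programming, Integer programming; F.1.3 [Complexity Measures and Classes]

**Keywords:** 0/1 polytopes, extended formulations, P-completeness, preprocessing

## 1. INTRODUCTION

A standard way to solve a combinatorial problem is to describe the convex hull of its solutions by a linear program. Recall that a *0/1 polytope* is the convex hull of a subset of $\{0,1\}^d$. An *extended formulation* of a polytope $Z$ is a description

$$Z=\{z:\ Az+A'z'\le b \text{ for some } z'\}.$$

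Its *size* is the number of variables and constraints, and it is *compact* if this number is polynomial in $d$. Spanning trees, paths in acyclic graphs, minimum cuts and bipartite matchings can all be handled in this way.

### 1.1 The Space Complexity of Integral Linear Programs

How much space does it take to optimize over such a polytope?

Linear Programming is P-complete [9], and so is its approximation [24]. Kalai, Raz and Regev [17] showed that hardness persists when the polyhedron depends only on the input size, so that it can be preprocessed. For exact optimization they gave a log-space reduction with exponentially large weights. For approximation with non-negative variables and weights they gave a polylog-space reduction of quasi-polynomial size, based on the no-signaling proofs of [18]. The polytope in that reduction is the set of no-signaling strategies, which has fractional vertices.

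With exponentially large weights, integrality does not make the problem easy, since computing the value of a minimum $s$–$t$ cut is already P-hard [13]. With polynomially bounded weights, however, all four problems above are in NC or in randomized NC (see [19] for cuts and matchings). One might suspect that this is true of every 0/1 polytope with a compact formulation.

The obstacle to a counterexample is that small circuits do not in general yield compact formulations. The matching polytope has none [23]. Efficient computation does yield weaker objects, such as linear programs that handle a restricted set of objective functions [4], or representations of a polytope as a Minkowski difference of two compactly described ones [26].

Exact formulations are known to arise from small Boolean *formulas*. This connection is due to Hrubeš [16], and was developed by Göös, Jain and Watson [15] and by Fiorini, Huynh and Weltge [12], whose work is the closest to ours. A set $S\subseteq\{0,1\}^n$ has *notch* at most $\nu$ if it meets every $\nu$-dimensional face of the cube [6]. It is shown in [12] that if such a set is defined by a formula $\phi$, then its convex hull has a formulation with at most $2n|\phi|^\nu$ inequalities. On the other hand, some sets of notch one require exponential size [1, 22]. The authors of [12, Section 5.5] ask which sets of constant notch have compact formulations.

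### 1.2 Our Results

Our first result replaces formulas by circuits. If $S$ has notch at most $\nu$ and a circuit of size $s$, then $\mathrm{conv}(S)$ has an extended formulation of size $s^{O(1)}n^{O(\nu)}$. Together with a theorem of Rothvoß [22], this answers the question of [12]: a family of sets of constant notch has compact formulations exactly when it has polynomial-size circuits.

The construction has two further consequences. It gives a fixed family of matroids whose base polytopes have compact formulations, and over which maximizing a 0/1 objective function is P-complete. It also shows that a non-negative rank that Hrubeš proposed as a lower bound on formula size is at most polynomial in circuit size.

Our second result concerns approximation. A polytope $Z\subseteq\mathbb R_{\ge0}^d$ is *down-closed* if $0\le z'\le z\in Z$ implies $z'\in Z$. For every $k$ we construct fixed down-closed 0/1 polytopes, with formulations of size $n^{O(k)}$, on which Circuit Value instances of length $n$ produce a gap of $2^k$. The objective function is 0/1, and the reduction uses space $O(k\log n)$. Thus the hardness of approximation in [17] extends to integral polytopes, and for constant factors it holds with polynomial size and logarithmic space.

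The auxiliary variables in the second result are unlikely to be avoidable. A down-closed polytope with polynomially many facets defines a positive linear program, so the algorithm of Luby and Nisan [21] would then place P in non-uniform NC. We stress that integrality refers to the projected polytope, and that the auxiliary variables may be fractional. We do not obtain hardness for polynomial factors.

### 1.3 Organization of the Paper

Section 2 constructs a polynomial-size relaxation with a constant gap and derives the first result from it. Section 3 combines this relaxation with a low-degree test to obtain the second.

## 2. A NO-SIGNALING APPROACH

On the cube $[0,1]^n$, every non-trivial linear inequality can be written as

$$\sum_{i=1}^n c_i\,|z_i-a_i|\ \ge\ \beta,\qquad a\in\{0,1\}^n,\quad c\ge0,\quad \beta\ge0. \tag{1}$$

Following [12], it has *notch* at most $\nu$ if every $\nu$ of the coefficients $c_i$ sum to at least $\beta$. Our circuits have NOT gates and AND gates of fan-in two, and their size includes the inputs.

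**THEOREM 1.** *Let $S\subseteq\{0,1\}^n$, $n\ge2$, be the set accepted by a circuit $C$ of size $s$, and let $1\le\nu\le n$. There is a polytope $Q$ with $S\subseteq Q\subseteq[0,1]^n$ that satisfies every inequality of notch at most $\nu$ that is valid for $S$. It has an extended formulation of size $s^{O(1)}n^{O(\nu)}$, which can be computed from $C$ and $\nu$ in space $O(\log s+\nu\log n)$.*

**High-level idea.** We first construct a relaxation that contains the low-degree extensions of all accepted inputs and is far from those of all rejected inputs. We then partition the cube into codes of minimum distance greater than $3\nu$. Within one code, at most one point violates (1), and if one does, all the others satisfy it with a factor of two to spare. It is therefore enough to bound the weight of the violating point by $1/2$, which the relaxation does.

### 2.1 Preliminaries

#### 2.1.1 Extended formulations

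All our formulations confine every variable to $[0,1]$. We use two standard constructions, both computable in space logarithmic in the size of their output.

*Unions* [5]. Multiplying the right-hand sides of a formulation of a non-empty polytope $Y$ by a variable $\lambda\ge0$ describes $\lambda Y$. If $Y$ is empty, it forces $\lambda$ and all other variables to be zero. Hence $\mathrm{conv}(\bigcup_iY_i)$ has a formulation whose size is linear in the total size of the given ones.

*Paths.* Suppose that the arcs of an acyclic graph are labeled by vectors, and associate with each source–sink path the sum of its labels. The convex hull of these sums is a linear image of the polytope of unit flows. It therefore has a formulation of size linear in the size of the graph plus the dimension.

#### 2.1.2 Polynomials

We assume that $s$ exceeds a sufficiently large constant, padding the circuit if necessary. Let

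$$h=\lceil(\log s)^{1/3}\rceil,\qquad m=\lceil\log s/\log h\rceil,\qquad M=2m.$$

Let $\mathbb F$ be a field whose size $q$ is a power of two with $\log^5s\le q<2\log^5s$, and fix $H\subseteq\mathbb F$ of size $h$. Then

$$h^m\ge s,\qquad h^2\le m\le h^3,\qquad q^m=s^{O(1)}.$$

In particular, $O(m)$ field elements take $O(\log s)$ bits.

Let $\mathcal V$ be the space of $m$-variate polynomials over $\mathbb F$ of degree less than $h$ in each variable. Every function $H^m\to\mathbb F$ extends to a unique member of $\mathcal V$. For $y\in\{0,1\}^n$, let $\hat y\in\mathcal V$ take the values $y_1,\dots,y_n$ on the first $n$ points of $H^m$, and zero on the others. The value $\hat y(u)$ is a linear function of $y$, with coefficients computable from $u$ in space $O(\log s)$.

We evaluate $C$ over $\mathbb F$ by reading AND as $ab$ and NOT as $1-a$. For $P\in\mathcal V$, let $C(P)$ be the output of $C$ on the values of $P$ at the first $n$ points of $H^m$. A polynomial $P$ is *accepted* if $P\in\mathcal V$ and $C(P)=1$. Thus $\hat y$ is accepted if and only if $y\in S$.

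### 2.2 A Relaxation with a Constant Gap

Consider vectors $\mu=(\mu_u)_{u\in\mathbb F^m}$ in which each $\mu_u$ is a distribution on $\mathbb F$. For a polynomial $P$, let $\mu^P$ be the vector in which $\mu^P_u$ is concentrated on $P(u)$.

**THEOREM 2.** *For every circuit $C$ of size $s$ there is a polytope $R$ of such vectors, with an extended formulation of size $s^{O(1)}$ computable in space $O(\log s)$, for which the following holds.*

1. *If $P$ is accepted, then $\mu^P\in R$.*
2. *If $P$ has total degree at most $4h^4$ and is not accepted, then $\mathbb E_u[\mu_u(P(u))]\le1/4$ for every $\mu\in R$.*

Note that every member of $\mathcal V$ has total degree less than $h^4$.

**High-level idea.** As in [14], we write the computation as a sequence of polynomials, each obtained from its predecessor by a local rule. Following this sequence step by step would incur an error of about $h/q$ per step, which is far too much over a field of polylogarithmic size. Instead, as in the refereed games of Feige and Kilian [11], we search for a step at which a true claim is followed by a false one.

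We run one search on each axis-parallel line. As in [17], the variables are local distributions subject to no-signaling constraints. The searches on two crossing lines almost always end at the same step. But a search cannot end at a step whose rule acts along its own line, and every step acts along some direction. Fingerprints keep the state of a search within $O(\log s)$ bits.

#### 2.2.1 The computation as a sequence of polynomials

In this subsection and the next two, a *line* is an axis-parallel line in $\mathbb F^M$, parametrized by its free coordinate. Let $\ell(r,i)$ be the line through $r$ in direction $i$, and let $T=h^M$.

**LEMMA 3.** *Every $P\in\mathcal V$ determines polynomial maps $f_0,\dots,f_T:\mathbb F^M\to\mathbb F^2$, of degree at most $3h$ in each variable, such that:*

1. *$f_0(r)=(P(r_1,\dots,r_m),0)$, and $f_T$ is the constant $(C(P),0)$.*
2. *For every $t\in[T]$ there is a direction $i(t)$ such that $f_t|_\ell=\Phi_{t,\ell}(f_{t-1}|_\ell)$ on every line $\ell$ in that direction. The directions $i(t)$ and the maps $\Phi_{t,\ell}$ depend only on $C$, and can be evaluated in space $O(\log s)$.*

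PROOF. View $H^m$ as an array of cells, initially holding the values of $P$. Evaluate the gates one per round, writing each into its own cell and leaving the other cells unchanged. In a last round, copy the output into all cells. There are at most $s$ rounds.

In every round, the new content of each cell is a product of two affine functions of the old contents. Hence the contents $V_j$ after round $j$ satisfy

$$V_j(z)=\prod_{e=1}^2\ \sum_{u\in H^m}\big(\alpha_{j,e}(z,u)+\beta_{j,e}(z,u)V_{j-1}(u)\big) \tag{2}$$

for functions $\alpha_{j,e},\beta_{j,e}$ determined by $C$. Extend these functions to polynomials of degree less than $h$ in each variable. Starting from $V_0=P$, Equation (2) then defines polynomials of degree less than $2h$ in each variable. In the last round the coefficients do not depend on $z$, so the last polynomial is the constant $C(P)$.

Split the $M$ variables into two blocks $u,z$, which exchange roles after each round. We pass from $(V_{j-1}(u),0)$ to $(V_j(z),0)$ in $m+2$ steps. The first step forms the two summands in (2). Each of the next $m$ steps sums over one variable $u_i\in H$, and acts along lines in the direction of that variable. The last step replaces $(g_1,g_2)$ by $(g_1g_2,0)$. The first and last steps act pointwise, so we may assign them direction 1. All individual degrees are at most $3h$.

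There are at most $s(m+2)\le T$ steps, and we pad with identity steps. Evaluating a rule requires only sums and products indexed by $O(\log s)$-bit counters. □

#### 2.2.2 The linear program

Let $\Lambda$ be the set of pairs of univariate polynomials of degree at most $3h$. For $g_0,\dots,g_a\in\Lambda$ with $a\le h$, list all their coefficients as $b_0,b_1,\dots$, and define the *fingerprint*

$$\mathrm{fp}_w(g_0,\dots,g_a)=\sum_i b_iw^i,\qquad w\in\mathbb F.$$

Two distinct tuples of the same length have equal fingerprints for at most $2(3h+1)(h+1)\le16h^2$ values of $w$.

Consider the complete $h$-ary tree of depth $M$, whose root carries the interval $[0,T]$. The interval of an internal node $v$ is divided into $h$ equal parts by checkpoints $t(v,0)<\dots<t(v,h)$. For $a\in[h]$, the child $va$ carries $[t(v,a-1),t(v,a)]$. Each leaf carries an interval $[t-1,t]$, and we call $i(t)$ the *direction* of that leaf.

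A *record* at a node of depth $j$ consists of two *endpoints* $g^-,g^+\in\Lambda$ and a *history* of $j$ triples in $\mathbb F^3$. A *refined record* at an internal node is a record together with a tuple $(g_0,\dots,g_h)\in\Lambda^{h+1}$ such that $g_0=g^-$ and $g_h=g^+$.

For $a\in[h]$ and $w\in\mathbb F$, the *$(a,w)$-child* of a refined record at $v$ is a record at $va$. Its endpoints are $g_{a-1},g_a$, and its history is the old history followed by

$$\big(w,\ \mathrm{fp}_w(g_0,\dots,g_{a-1}),\ \mathrm{fp}_w(g_0,\dots,g_a)\big). \tag{3}$$

A *cross* is a pair $X=(r,i)\in\mathbb F^M\times[M]$. Its two lines are $\ell(r,1)$ and $\ell(r,i)$, which coincide when $i=1$.

Besides $\mu$, the variables are the probabilities of the following distributions. For every node $v$, each line $\ell$ has a distribution $\pi_{\ell,v}$ on records, and each cross $X$ has a distribution $\pi_{X,v}$ on pairs of records. For internal $v$ there are also distributions $\tilde\pi_{\ell,v}$ on refined records and $\tilde\pi_{X,v}$ on pairs of refined records. The constraints are as follows.

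1. **No signaling.** If $X$ has lines $\ell,\ell'$, then the two marginals of $\pi_{X,v}$ are $\pi_{\ell,v}$ and $\pi_{\ell',v}$. The same holds for $\tilde\pi$.

2. **Descent.** Dropping the refinements from $\tilde\pi_{X,v}$ gives $\pi_{X,v}$. Sampling from $\tilde\pi_{X,v}$, choosing an independent uniform $w\in\mathbb F$, and taking the two $(a,w)$-children gives $\pi_{X,va}$.

3. **Crossing.** For $X=(r,i)$, every pair in the support of $\tilde\pi_{X,v}$ has tuples $g,g'$ with $g_a(r)=g'_a(r)$ for all $a$. Here each polynomial is read as a function on its own line.

4. **Leaves.** If $v$ carries $[t-1,t]$ and $\ell$ has direction $i(t)$, then $\pi_{\ell,v}$ is supported on records with $g^+=\Phi_{t,\ell}(g^-)$, as functions on $\ell$.

5. **Root.** At the root, $\pi_{\ell,v}$ is supported on records with $g^+=(1,0)$ and $g^-=(g,0)$, where $\deg g<h$. For every $r\in\ell$, the distribution of $g(r)$ is $\mu_{(r_1,\dots,r_m)}$.

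All these constraints are linear. Nodes, lines, crosses and refined records are each described by $O(m+h^2)=O(m)$ field elements. Hence the program has size $s^{O(1)}$ and can be written in space $O(\log s)$. Let $R$ be its projection onto $\mu$.

#### 2.2.3 Proof of Theorem 2

PROOF. Suppose that $P$ is accepted. On a line $\ell$ at an internal node $v$, use the tuple $(f_{t(v,a)}|_\ell)_{a=0}^h$. Generate the histories by (3), with one uniform $w$ per level, shared by the two lines of a cross. By Lemma 3 all constraints hold with $\mu=\mu^P$. This proves Item 1.

For Item 2, fix a feasible solution. First suppose that $P\notin\mathcal V$, so that $P$ has degree at least $h$ in some variable $i$. Its leading coefficient in that variable vanishes on at most a $4h^4/q$ fraction of the lines in direction $i$. On each remaining line, $P$ agrees with any polynomial of degree less than $h$ in at most $4h^4$ points. By the root constraints, $\mathbb E_u[\mu_u(P(u))]\le8h^4/q\le1/4$.

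From now on, let $P\in\mathcal V$ with $C(P)\ne1$, and let $f_0,\dots,f_T$ be its sequence. In a record or refined record on a line $\ell$, the polynomial attached to time $t$ is *true* if it equals $f_t|_\ell$. A fingerprint in a history is *true* if it equals the fingerprint, under the recorded $w$, of the true polynomials at the corresponding checkpoints.

A record is *active* if in every triple of its history the first fingerprint is true and the second is false. It is *proper* if it is active, $g^-$ is true and $g^+$ is false. Every record at the root is active, and the children of an inactive record are inactive.

**One step of the search.** For a refined record, let $a^*$ be the least $a\in\{0,\dots,h\}$ for which $g_a$ is false, or $\infty$ if there is none. Call $w$ *good* if $\mathrm{fp}_w(g_0,\dots,g_a)$ is false for all $a\ge a^*$. A uniform $w$ is bad with probability at most

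$$\eta:=32h^3/q.$$

Note that $M^2h\eta=o(1)$.

For good $w$, the fingerprint of $(g_0,\dots,g_a)$ is true exactly when $a<a^*$. This gives the following fact.

> (∗) If a refined record is active and $w$ is good for it, then its $(a,w)$-child is active if and only if $a=a^*$. In that case the child is proper.

**One line.** Sum over the nodes $v$ of depth $j$ to define

$$A_j(\ell)=\sum_v\pi_{\ell,v}[\text{active}],\qquad A_j^*(\ell)=\sum_v\pi_{\ell,v}[\text{proper}].$$

By the first two constraints, $\pi_{\ell,va}$ is obtained from $\tilde\pi_{\ell,v}$ by taking the $(a,w)$-child for a uniform $w$. An active record has at most one active child when $w$ is good, and at most $h$ when it is bad. Hence

$$A_j(\ell)\le(1+h\eta)^j\le2. \tag{4}$$

An active child that is not proper requires a bad $w$, so

$$A_M(\ell)-A^*_M(\ell)\le2h\eta. \tag{5}$$

Every refinement of a proper record has $1\le a^*\le h$, and so has a proper child when $w$ is good. Thus

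$$A_M(\ell)\ge(1-\eta)^MA_0^*(\ell)\ge A_0^*(\ell)/2. \tag{6}$$

**Two lines.** Fix a direction $i$, and let $X=(r,i)$ have lines $\ell,\ell'$. Again summing over the nodes of depth $j$, define

$$U_j(X)=\sum_v\pi_{X,v}[\text{the first record is active and the second is not}],$$

$$E_j(X)=\sum_v\tilde\pi_{X,v}[\text{both records are active and their values of }a^*\text{ differ}].$$

Consider a pair of refined records whose first member is active. If $w$ is bad for one of them, which has probability at most $2\eta$, at most $h$ pairs of children are counted in $U_{j+1}$. Otherwise, by (∗), at most one is counted, and only if the second record is inactive or the values of $a^*$ differ. Using (4),

$$U_{j+1}(X)\le U_j(X)+E_j(X)+4h\eta. \tag{7}$$

Suppose that the values of $a^*$ differ, and take the record with the smaller one. Its polynomial $g_{a^*}$ is false, while the corresponding polynomial in the other record is true. By the crossing constraint, $g_{a^*}$ takes the true value at $r$.

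Now let $r$ be uniform. Conditioned on either one of the two lines, $r$ is uniform on that line. By no signaling, the distribution of the refined record on that line does not depend on $r$. A false polynomial takes the true value at no more than $3h$ points. Therefore

$$\mathbb E_r[E_j(X)]\le\frac{3h}{q}\,\mathbb E_r[A_j(\ell)+A_j(\ell')]\le\frac{12h}{q}\le\eta.$$

Since $U_0=0$, Equation (7) gives $\mathbb E_r[U_M(X)]\le5Mh\eta$.

**The leaves.** At a leaf of direction $i$, a record on $\ell'=\ell(r,i)$ is never proper, since the leaf constraint makes $g^+$ true whenever $g^-$ is true. By (5), the total probability of an active record on $\ell'$ at these leaves is at most $2h\eta$. Hence

$$\mathbb E_r\sum_{v\text{ a leaf of direction }i}\pi_{\ell(r,1),v}[\text{active}]\ \le\ 5Mh\eta+2h\eta\ \le\ 7Mh\eta.$$

Summing over the $M$ directions and applying (6), we get $\mathbb E_r[A_0^*(\ell(r,1))]\le14M^2h\eta$.

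At the root, $g^+=(1,0)$ is false. So $A_0^*(\ell)$ is the probability that $g^-$ is true. A false $g^-$ at the root agrees with $f_0|_\ell$ in fewer than $h$ points. By the root constraints,

$$\mathbb E_u[\mu_u(P(u))]\le14M^2h\eta+h/q\le1/4.\qquad\square$$

### 2.3 Proof of Theorem 1

PROOF. Choose a prime $p$ with $n<p\le2n$. For $y\in\{0,1\}^n$ define

$$\sigma(y)=\Big(\sum_{i=1}^n y_i\,i^e\bmod p\Big)_{e=0}^{3\nu-1}.$$

Any set of at most $3\nu$ columns of the Vandermonde matrix $(i^e)$ is independent modulo $p$. So distinct strings with the same value of $\sigma$ differ in more than $3\nu$ positions.

For $\tau\in\mathbb Z_p^{3\nu}$ and $u\in\mathbb F^m$, let

$$K_{\tau,u}=\mathrm{conv}\{(y,\mu^{\hat y}_u):\ y\in\{0,1\}^n,\ \sigma(y)=\tau\}.$$

This polytope has a path formulation of size $O(np^{3\nu}q)$. The path reads $y$ bit by bit and remembers the partial sums of $\sigma(y)$ and $\hat y(u)$. Its last arc exists only if $\sigma(y)=\tau$, and is labeled by the unit vector of $\hat y(u)$. With $R$ from Theorem 2, define

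$$Q_\tau=\{z:\ \text{there is }\mu\in R\text{ with }(z,\mu_u)\in K_{\tau,u}\text{ for all }u\},\qquad Q=\mathrm{conv}\Big(\bigcup_\tau Q_\tau\Big).$$

The size and space bounds follow from Section 2.1.1. Every $y\in S$ lies in $Q_{\sigma(y)}$, as witnessed by $\mu^{\hat y}$.

Let $L(z)\ge\beta$ be an inequality of the form (1), of notch at most $\nu$, that is valid for $S$. Let $z\in Q_\tau$, with witness $\mu$. The point $z$ is a convex combination of strings in $\sigma^{-1}(\tau)$. If all strings in this class satisfy the inequality, we are done.

Otherwise, let $x$ be a string in the class that violates it. Then $x\notin S$, and $x$ differs from $a$ in fewer than $\nu$ positions. Every other string $y$ in the class differs from $a$ in more than $2\nu$ positions, so $L(y)\ge2\beta$.

By Theorem 2, there is a point $u$ with $\mu_u(\hat x(u))\le1/4$. Since $(z,\mu_u)\in K_{\tau,u}$, we can write $z$ as a convex combination of strings in the class in which $x$ has weight at most $1/4$. As $L(x)\ge0$, we conclude that $L(z)\ge\frac34\cdot2\beta\ge\beta$. □

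### 2.4 Consequences

**COROLLARY 4.** *If $S\subseteq\{0,1\}^n$ has notch at most $\nu$ and a circuit of size $s$, then $\mathrm{conv}(S)$ has an extended formulation of size $s^{O(1)}n^{O(\nu)}$. For a family of sets of constant notch, the convex hulls have polynomial-size extended formulations if and only if the sets have polynomial-size circuits.*

PROOF. Let (1) be valid for $S$, and let $J$ be a set of $\nu$ coordinates. The face through $a$ with free coordinates $J$ contains a point of $S$, so $\sum_{i\in J}c_i\ge\beta$. Thus every valid inequality has notch at most $\nu$, and $Q=\mathrm{conv}(S)$ in Theorem 1.

For the converse, Rothvoß [22, Section 7] proved that if the convex hulls of sets $S_n\subseteq\{0,1\}^n$ have polynomial-size extended formulations, even with real coefficients, then $\bigcup_nS_n$ is in P/poly. □

For a non-constant Boolean function $f$, consider the matrix with entries $\mathrm{dist}(x,y)-1$, where $f(x)=0$, $f(y)=1$, and dist is the Hamming distance. Hrubeš [16] observed that lower bounds on its non-negative rank yield lower bounds on formula size. We get that super-polynomial bounds on this rank would also yield super-polynomial bounds on circuit size.

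**COROLLARY 5.** *If $f$ has a circuit of size $s$, then this matrix has non-negative rank $s^{O(1)}$.*

PROOF. We use the factorization argument of Yannakakis [25]. Apply Theorem 1 to $S=f^{-1}(1)$ with $\nu=1$. For every $x\notin S$, the inequality $\|z-x\|_1\ge1$ holds on $Q$. By Farkas' lemma, its slack is a non-negative combination of the constant 1 and the slacks of the formulation. Evaluating these slacks at a fixed feasible lift of each $y\in S$ gives the factorization. □

Recall that the Circuit Value Problem (CVP) is P-complete under log-space reductions [20]. Like every language in P, it has log-space uniform circuits of polynomial size.

Let $0<r<d$, and let $\mathcal X$ be a family of $r$-subsets of $[d]$ whose pairwise symmetric differences have size at least four. The $r$-subsets outside $\mathcal X$ are the bases of a matroid, called *sparse paving*.

**COROLLARY 6.** *If the bases of a sparse paving matroid are recognized by a circuit of size $s$, then its base polytope has an extended formulation of size $s^{O(1)}$. There is a fixed family of such polytopes, with log-space constructible formulations, over which maximizing a 0/1 objective function is P-complete under log-space reductions.*

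PROOF. Members of $\mathcal X$ have rank $r-1$, and every other set $I$ has rank $\min(|I|,r)$. By Edmonds' theorem [10], a base polytope is described by non-negativity, the equation $\sum_iz_i=r$, and the inequalities $\sum_{i\in I}z_i\le\mathrm{rank}(I)$. In our case it is therefore

$$\Big\{z\in[0,1]^d:\ \sum_iz_i=r,\quad\sum_{i\in I}z_i\le r-1\ \text{ for all }I\in\mathcal X\Big\}.$$

Given the other constraints, the inequality for $I$ is equivalent to $\|z-\mathbf 1_I\|_1\ge2$. This has notch two and is valid for all bases. So the base polytope is the intersection of the hyperplane $\sum_iz_i=r$ with the polytope $Q$ of Theorem 1, for $\nu=2$.

For the second claim, let $d=4n$ and $r=2n$. For $x\in\{0,1\}^n$, let $I_x$ have characteristic vector $(x,\mathbf 1-x,x,\mathbf 1-x)$. Let $\mathcal X$ consist of the sets $I_x$ for which $x$ is a no-instance of CVP. The bases are recognized by log-space uniform circuits. The maximum of $\mathbf 1_{I_x}\cdot z$ over the base polytope is $r$ for a yes-instance and $r-1$ for a no-instance. Membership in P follows by solving the linear program. □

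## 3. A TESTING-BASED APPROACH

The gap in Corollary 6 is only inverse polynomial. In this section we obtain large gaps while keeping the polytope integral.

**THEOREM 7.** *There are fixed down-closed 0/1 polytopes $Z_{n,k}$ and positive integers $v_{n,k}$, for $n\ge2$ and $k\ge1$, with the following properties.*

1. *$Z_{n,k}$ has an extended formulation of size $n^{O(k)}$, computable in space $O(k\log n)$.*
2. *In the same space, every instance $x^*\in\{0,1\}^n$ of CVP can be converted into a 0/1 vector $c$. The maximum of $c\cdot z$ over $Z_{n,k}$ is $v_{n,k}$ if $x^*$ is a yes-instance, and is at most $2^{-k}v_{n,k}$ otherwise.*

For constant $k$, the resulting gap problem is P-complete under log-space reductions. For $k=\lceil(\log n)^a\rceil$ the reduction uses polylog space, and the formulation has size $N\le2^{O((\log n)^{a+1})}$. Taking a constant $a>1/\varepsilon$ makes the gap larger than $2^{(\log N)^{1-\varepsilon}}$ for large $n$.

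**High-level idea.** The relaxation of Theorem 2 has a constant gap, but may have fractional vertices. We hide them by adding integral points. We use a locally testable encoding, and add all words that noticeably fail a test. These words are far from every codeword, so a constant gap survives.

Now take an arbitrary objective function, and the word that is best for it. If that word fails a test, or is close to an accepted polynomial, then it belongs to the polytope. Otherwise the relaxation must move far away from it, and making the word fail a test costs no more. In every case there is an integral optimum. A product construction then amplifies the gap.

### 3.1 Preliminaries

Let $C$ be the uniform circuit for CVP on inputs of length $n$, of size $s=n^{O(1)}$. We keep the notation of Section 2.1.2. We use the low-degree test of Arora, Lund, Motwani, Sudan and Szegedy.

**THEOREM 8 ([2]).** *There are absolute constants $\delta_0>0$ and $\alpha$ for which the following holds whenever $|\mathbb F|\ge\alpha D^3$. Let $f:\mathbb F^j\to\mathbb F$, and for every $a,b\in\mathbb F^j$ let $p_{a,b}$ be a univariate polynomial of degree at most $D$. If*

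$$\Pr_{a,b,t}[p_{a,b}(t)\ne f(a+tb)]\le\varepsilon\le\delta_0,$$

*then $f$ differs from some polynomial of total degree at most $D$ on at most a $2\varepsilon$ fraction of the points.*

We may assume that $\delta_0$ is rational and at most $1/8$, and we set $\delta=\delta_0^2/64$. Since $h^{12}=O(\log^4s)$, our field is large enough for every $D\le4h^4$.

### 3.2 An Encoding Tested by Matchings

The restriction of $P$ to a general line may have too many coefficients to serve as one symbol. We therefore compose the low-degree test with itself, in the manner of [3], using the degree-reducing substitution of [8].

Let $\gamma(t)=(t,t^h,t^{h^2},t^{h^3})$. For $P\in\mathcal V$, the polynomial $P(a+tb)$ has degree less than $h^4$ in $t$. Writing its exponents in base $h$ gives a four-variate polynomial $G_{a,b}$, of total degree at most $4h$, with

$$G_{a,b}(\gamma(t))=P(a+tb).$$

Let $\Omega$ be the set of tuples $\omega=(a,b,u,v,t_1,t_2,t_3)$ with $a,b\in\mathbb F^m$, $u,v\in\mathbb F^4$, $t_1,t_2\in\mathbb F$ and $t_3\in\mathbb F\setminus\{0\}$. Its size $K$ is even and polynomial in $s$. Define four queries

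$$\kappa_1(\omega)=a+t_1b,\qquad\kappa_2(\omega)=(a,b,u),$$

$$\kappa_3(\omega)=(a,b,u-t_2v,v),\qquad\kappa_4(\omega)=\big(a,b,t_1,(u-\gamma(t_1))/t_3\big).$$

For uniform $\omega$, each query is uniform on its range.

Let $\Sigma_\omega$ be the set of tuples $(\sigma_1,\sigma_2,\sigma_3,\sigma_4)$ in which $\sigma_1,\sigma_2\in\mathbb F$, and $\sigma_3,\sigma_4$ are univariate polynomials of degree at most $4h$, satisfying

$$\sigma_3(t_2)=\sigma_2=\sigma_4(t_3),\qquad\sigma_4(0)=\sigma_1. \tag{8}$$

Then $2\le|\Sigma_\omega|\le q^{O(h)}\le s^{O(1)}$. A *word* is a pair $W=(W_0,W_1)$ of functions, each assigning a symbol of $\Sigma_\omega$ to every $\omega\in\Omega$.

For $P\in\mathcal V$, define four tables, where $\xi$ is a formal variable:

$$\tau_1=P,\qquad\tau_2(a,b,u)=G_{a,b}(u),$$

$$\tau_3(a,b,u',v)=G_{a,b}(u'+\xi v),\qquad\tau_4(a,b,t,v')=G_{a,b}(\gamma(t)+\xi v').$$

The *codeword* $W^P$ has the symbol $(\tau_j(\kappa_j(\omega)))_{j=1}^4$ at $\omega$ in both halves. These symbols satisfy (8).

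For $P=\widehat{x^*}$, the codeword is computable from $x^*$ in space $O(\log s)$. Indeed, the coefficient of $t^e$ in a polynomial $g$ of degree less than $q-1$ is $-\sum_{t\ne0}g(t)t^{-e}$, for $0\le e<q-1$. So each coefficient of each symbol is given by a constant number of nested sums of multiples of values of $P$.

We use the following *tests*. Each one compares the two halves of a word along a perfect matching of $K$ pairs of positions.

- The *copy test* checks that $W_0(\omega)=W_1(\omega)$ for every $\omega$.
- For $j\in[4]$, the fibers of $\kappa_j$ have a common size. Order each fiber cyclically, and let $\omega+e$ denote a shift by $e$ within the fiber. For each shift $e$, there is a test that checks that $W_0(\omega)_j=W_1(\omega+e)_j$ for every $\omega$.

There are at most $4K+1$ tests, and codewords pass all their checks. A word is *incoherent* if it fails at least $\delta K$ checks of some test, and is *coherent* otherwise.

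**LEMMA 9.** *For every coherent word $W$ there is a polynomial $P$ of total degree at most $4h^4$ such that $\Pr_\omega[W_0(\omega)_1\ne P(\kappa_1(\omega))]\le1/8$.*

PROOF. Fix $j$. Averaging over the shifts shows that $W_0(\omega)_j\ne W_1(\omega')_j$ with probability less than $\delta$, where $\omega$ is uniform and $\omega'$ is uniform in its fiber. Choosing the best $\omega'$ in each fiber gives a table $\tau_j$ with

$$\Pr_\omega[W_0(\omega)_j\ne\tau_j(\kappa_j(\omega))]<\delta. \tag{9}$$

Since $W_0(\omega)\in\Sigma_\omega$, the answers of the four tables violate (8) with probability at most $4\delta$. Let $\varepsilon_{a,b}$ be the probability of a violation conditioned on $a,b$.

Suppose that $\varepsilon_{a,b}\le\delta_0$. The triple $(u-t_2v,v,t_2)$ is uniform, so Theorem 8 applies to the equation $\sigma_3(t_2)=\sigma_2$. It gives a polynomial $G$ of total degree at most $4h$ that differs from $\tau_2(a,b,\cdot)$ on at most a quarter of the points. Let $p_{a,b}(t)=G(\gamma(t))$, which has degree at most $4h^4$.

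Condition further on a value $t_1$ with $p_{a,b}(t_1)\ne\tau_1(a+t_1b)$. The vector $v'=(u-\gamma(t_1))/t_3$ is independent of $t_3$, and it determines $\sigma_4$. If $\sigma_4(0)=\sigma_1$, then $\sigma_4$ differs from the polynomial $G(\gamma(t_1)+\xi v')$, so the two agree at $\xi=t_3$ with probability at most $4h/(q-1)$. Also, $\sigma_2\ne G(u)$ with probability at most $1/4$. Hence (8) holds with probability at most $1/4+4h/(q-1)\le1/2$. It follows that

$$\Pr_t[p_{a,b}(t)\ne\tau_1(a+tb)]\le2\varepsilon_{a,b}\le\varepsilon_{a,b}/\delta_0.$$

If $\varepsilon_{a,b}>\delta_0$, set $p_{a,b}=0$. The bound $\varepsilon_{a,b}/\delta_0$ then holds trivially.

Averaging over $a,b$, the probability of disagreement is at most $4\delta/\delta_0=\delta_0/16$. By Theorem 8, $\tau_1$ differs from a polynomial $P$ of total degree at most $4h^4$ on at most a $\delta_0/8$ fraction of the points. By (9), the probability in the lemma is at most $\delta+\delta_0/8\le1/8$. □

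### 3.3 Proof of Theorem 7

PROOF. Let $\Pi$ be the set of vectors $z=(z_{\omega,0},z_{\omega,1})_{\omega\in\Omega}$ in which each block is a distribution on $\Sigma_\omega$. We identify words with the vertices of $\Pi$, which are 0/1 vectors. For $z\in\Pi$, let $\bar z_\omega$ be the distribution of $\sigma_1$ under $z_{\omega,0}$.

Let $B$ be the convex hull of the incoherent words. For one test, the words that fail at least $\delta K$ of its checks have a path formulation: read the matched pairs of symbols in order, and count the failures. Taking the union over the tests gives a polynomial-size formulation of $B$.

With $R$ from Theorem 2, let $Q$ be the set of all $z\in\Pi$ for which some $\mu\in R$ satisfies

$$\mathbb E_\omega\sum_{\sigma\in\mathbb F}\max\big(0,\ \bar z_\omega(\sigma)-\mu_{\kappa_1(\omega)}(\sigma)\big)\le1/8.$$

This condition becomes linear after adding one variable for each maximum. Define

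$$Y=\mathrm{conv}(B\cup Q).$$

The polytope $Y$ depends only on $n$, and has a polynomial-size formulation computable in space $O(\log n)$.

If $P$ has total degree at most $4h^4$ and is not accepted, then Theorem 2 gives

$$\mathbb E_\omega\big[\bar z_\omega(P(\kappa_1(\omega)))\big]\le1/4+1/8=3/8\qquad\text{for all }z\in Q. \tag{10}$$

**Integrality.** It suffices to show that every real objective function $c$ attains its maximum over $Y$ at a word. Let $W$ be a word that maximizes $c$ over $\Pi$, so that it has a best symbol in every position. If $W$ is incoherent, then $W\in B$ and we are done. Otherwise, let $P$ be given by Lemma 9. If $P$ is accepted, then $W\in Q$ with witness $\mu^P$, and we are done again.

Suppose that $P$ is not accepted. For each $\omega$, let $\lambda_\omega\ge0$ be the difference between the best and the second best coefficient of $c$ in position $(\omega,0)$. Let $J$ consist of $K/2$ indices with the smallest values of $\lambda_\omega$.

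For $z\in Q$, set $\theta_\omega=1-z_{\omega,0}(W_0(\omega))\in[0,1]$. By Lemma 9 and (10), the average of $1-\theta_\omega$ is at most $1/8+3/8$. So $\sum_\omega\theta_\omega\ge K/2$, and therefore

$$c\cdot z\ \le\ c\cdot W-\sum_\omega\lambda_\omega\theta_\omega\ \le\ c\cdot W-\sum_{\omega\in J}\lambda_\omega. \tag{11}$$

Now modify $W$. For each $\omega\in J$ with $W_0(\omega)=W_1(\omega)$, replace $W_0(\omega)$ by the best of the other symbols. The new word fails the copy test on all of $J$, so it lies in $B$. Its value is at least the right-hand side of (11). Hence the maximum over $Y$ is attained in $B$, and so at a word. Thus $Y$ is a 0/1 polytope.

**The gap.** Given $x^*$, let $P=\widehat{x^*}$, and let $c$ be the 0/1 vector of the codeword $W^P$. If $x^*$ is a yes-instance, then $W^P\in Q$, and the maximum of $c\cdot z$ over $Y$ is $2K$.

Suppose that $x^*$ is a no-instance. By (10), every $z\in Q$ has $c\cdot z\le3K/8+K$. An incoherent word fails $\delta K$ checks on disjoint pairs of positions, and $W^P$ passes all of them. So it differs from $W^P$ in at least $\delta K$ positions, and its value is at most $2K-\delta K$. The maximum over $Y$ is therefore at most $(1-\delta/2)\cdot2K$.

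**Amplification.** We use substitution, the operation that underlies the lexicographic product of graphs (cf. [7]). For non-empty 0/1 polytopes $Y\subseteq\mathbb R^d$ and $Y'\subseteq\mathbb R^{d'}$, let

$$Y\circ Y'=\{(z_1,\dots,z_d):\ \text{there is }y\in Y\text{ with }z_i\in y_iY'\text{ for all }i\}.$$

This polytope has a formulation consisting of one copy of that of $Y$ and $d$ scaled copies of that of $Y'$.

Write $\mathrm{opt}_Y(c)=\max_{y\in Y}c\cdot y$. Optimizing first over each $z_i$ and then over $y$ gives

$$\mathrm{opt}_{Y\circ Y'}(c_1,\dots,c_d)=\mathrm{opt}_Y\big(\mathrm{opt}_{Y'}(c_1),\dots,\mathrm{opt}_{Y'}(c_d)\big).$$

This value is attained by taking $y$ to be a vertex of $Y$, and each $z_i$ to be $y_i$ times a vertex of $Y'$. Hence $Y\circ Y'$ is a 0/1 polytope. Moreover, for $c,c'\ge0$,

$$\mathrm{opt}_{Y\circ Y'}(c\otimes c')=\mathrm{opt}_Y(c)\cdot\mathrm{opt}_{Y'}(c').$$

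Let $j=\lceil2k/\delta\rceil$, and let $Y_j$ be the $j$-fold substitution of $Y$ into itself. The 0/1 objective function $c^{\otimes j}$ has optimum $v_{n,k}:=(2K)^j$ over $Y_j$ for a yes-instance. For a no-instance its optimum is at most $(1-\delta/2)^jv_{n,k}\le2^{-k}v_{n,k}$.

The formulation of $Y_j$ has one scaled copy of the formulation of $Y$ for each sequence of fewer than $j$ coordinates of $Y$. So it has size $n^{O(k)}$, and both it and $c^{\otimes j}$ can be written in space $O(k\log n)$.

Finally, let

$$Z_{n,k}=\{z:\ 0\le z\le z'\text{ for some }z'\in Y_j\}.$$

This polytope is down-closed, and has the same optimum as $Y_j$ for every non-negative objective function. To maximize an arbitrary objective function over it, take a vertex of $Y_j$ that maximizes the positive part of the function, and set the coordinates with negative coefficients to zero. The result is a 0/1 vector, so $Z_{n,k}$ is a 0/1 polytope. □
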